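# An Almost Linear Cost Method for a Class of Transport-Constrained Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider least squares problems constrained by a monotone, explicit, conservative discretization of a transport equation, with the stencil weights as controls. The Hessian of the regularization is assumed to be within a factor $\kappa$ of that of the entropy, and data are given at $k$ time levels. Let $N$ be the cost of one forward solve. For polynomially bounded parameters, we prove that a randomized algorithm solves the full nonlinear problem to any inverse polynomial accuracy in $\kappa kN^{1+o(1)}$ arithmetic operations. The mesh is arbitrary, the coefficients may be rough, and the density may vanish. The result covers a split Lax–Friedrichs discretization of an image registration problem, with the kinetic energy modified near the CFL limit. It also covers Schrödinger bridges for finite Markov chains and the scaling of matrices given by subtraction-free linear circuits. The main tool is a nonlinear preconditioner built from coalescing random characteristics and applied by minimum cost flow computations.

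**Key words.** PDE-constrained optimization, hyperbolic constraints, nonlinear preconditioning, optimal transport, Schrödinger bridge, matrix scaling, minimum cost flow

**AMS subject classifications.** Primary 65K10, 49M41, 68W20. Secondary 49Q22, 90C35.

## 1. Introduction

A basic goal in PDE-constrained optimization is to solve the optimization problem at little more than the cost of one simulation. Benzi, Haber and Taralli [8] pursued this goal for a least squares version of the Benamou–Brenier transport problem [7]. They combined a Lax–Friedrichs discretization with a Gauss–Newton method and a block triangular preconditioner. In their experiments the number of inner iterations roughly doubled with each mesh refinement, and they left the construction of a scalable solver open. Further preconditioners appear in [15, 16]. The best one in [15] scales nearly linearly in experiments, but loses robustness as the solution is approached.

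Here we reach this goal, up to a factor $\kappa kN^{o(1)}$, for a class of monotone explicit discretizations with polynomially bounded parameters. The bound covers the entire nonlinear iteration and needs no initial guess. Two features of [8] suggest the approach. First, Lax–Friedrichs averaging turns characteristics into random walks. Second, the regularization block of the Gauss–Newton Hessian is a diagonal matrix weighted by the density, and so is the Hessian of the relative entropy of such a walk. Entropy is therefore a natural preconditioner for kinetic energy, and the difficulty moves to the entropic problem.

The entropic problem is a Schrödinger bridge on a network [13]. With data at the final time only, it amounts to diagonal scaling of the solution operator of the scheme. An explicitly given matrix can be scaled in time almost linear in its number of nonzeros [12], but solution operators are usually dense. In two space dimensions, with equally many points in each space and time direction, the operator can have order $N^{4/3}$ entries. Sinkhorn's iteration avoids forming it [5, 25], but the iteration count depends on the data and on the regularization. The Newton methods of [2, 14], recently applied to bridges in [20], have iteration bounds proportional to the range of the logarithms of the scaling factors. High-accuracy polynomial algorithms for structured transport are given in [3]. For the unregularized quadratic cost on a Cartesian grid there is an explicit sparse flow formulation [4], to which almost linear algorithms apply [18]. Those algorithms need costs that are separable over arcs, which the entropy of a Markov chain is not. We know of no earlier almost linear bound for a general chain.

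Our main new ingredient is Lemma 5.2. Let every cell choose one outgoing arc at random. Travel along chosen arcs is free, and any other arc carries a logarithmic charge. The resulting distances approximate the logarithms of all entries of the solution operator, including the exponentially small ones. For the simple random walk on the line, a distance of this kind was introduced by Vető and Virág [28] for a different purpose. We combine it with the singular value approximation of Ahmadinejad et al. [1] and the flow algorithms of [10, 12].

The result is theoretical and concerns the discrete problem. It does not apply to the implicit scheme used in [8], which is not monotone. We treat the explicit, dimensionally split Lax–Friedrichs scheme instead.

Section 2 defines the class of problems and states the main theorem. Section 3 reduces it to the entropic case, and section 4 gives two applications. The preconditioner is constructed and analyzed in section 5. Section 6 completes the proof, and section 7 contains final remarks.

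## 2. Formulation of the class of problems

A monotone, explicit, conservative scheme for $u_t+\nabla\cdot(um)=0$ distributes the mass of each space-time cell among later cells, with nonnegative weights that sum to one. We represent the stencil by a directed acyclic graph without isolated nodes, and let $N$ be its number of nodes and arcs.

A *control* $P$ assigns to each node $v$ that is not a sink a probability vector $P_v=(P_{vw})_w$ on its outgoing arcs. Given a probability vector $u^0$ on the sources, the forward problem is
$$
u_x=u^0_x\ \text{ at sources},\qquad u_w=\sum_v u_vP_{vw}\ \text{ elsewhere}. \tag{2.1}
$$
Thus $u_v$ is the probability that the Markov chain with transitions $P$ and initial law $u^0$ visits $v$.

Let $O_0,\dots,O_k$ be disjoint sets of nodes, with $O_0$ the sources and $O_k$ the sinks. We require every path from a source to a sink to meet each $O_i$ exactly once, in this order. Time levels are the main example. Data are given on $O=O_1\cup\dots\cup O_k$, and the problem is
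$$
\min_P\ J(P)=\frac12\sum_{v\in O}\omega_v(u_v-b_v)^2+\alpha\sum_{v\notin O_k}u_v\,c_v(P_v)\qquad\text{s.t. (2.1)}, \tag{2.2}
$$
where $\alpha>0$ and $\omega_v\ge0$. We make two assumptions.

1. Each $c_v$ is continuous on the probability simplex and twice continuously differentiable in its relative interior. Its value and gradient can be computed in time proportional to the out-degree of $v$. For some $\kappa\ge1$, all $v$, and all vectors $s$ with zero sum,
$$
\sum_w\frac{s_w^2}{P_{vw}}\ \le\ s^\top\nabla^2c_v(P_v)\,s\ \le\ \kappa\sum_w\frac{s_w^2}{P_{vw}}. \tag{2.3}
$$
2. For a fixed constant $a$, the numbers $\alpha$, $1/\alpha$, $\kappa$, $\omega_v$ and $|b_v|$ are at most $N^a$. So are the magnitudes of $c_v$ and its gradient at the uniform vector.

Condition (2.3) does not involve the affine part of $c_v$. Rough background drifts and running costs are therefore allowed.

We count exact real arithmetic operations. These include $\exp$, $\log$, drawing a uniform random number, and rounding to an integer with $\log^{O(1)}N$ bits. *With high probability* means with probability at least $1-N^{-c}$ for any prescribed constant $c$. Implied constants may depend on $a$ and $c$, the notation $\tilde O$ hides powers of $\log N$, and $N$ is assumed large.

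**Theorem 2.1.** *Under assumptions 1 and 2, there is a randomized algorithm that with high probability returns a control $P$ with $J(P)\le\min J+N^{-a}$. It solves $O(\kappa k\log^5N)$ minimum cost flow problems, each with $\tilde O(N)$ arcs and integer data of size $N^{O(1)}$, and performs $\tilde O(\kappa kN)$ other operations. Its total cost is $\kappa kN^{1+o(1)}$.*

## 3. The outer iteration

### 3.1. The entropic problem

Suppose first that $\alpha=1$, that all $\omega_v>0$, and that
$$
c_v(P_v)=\sum_wP_{vw}(\log P_{vw}+\gamma_{vw}). \tag{3.1}
$$
We use the standard exponential transformation; see, e.g., [26]. For $f\in\mathbb R^O$, extended by zero to the other nodes, set $Z_y=1$ at sinks and
$$
Z_v=\sum_we^{f_w-\gamma_{vw}}Z_w,\qquad P^f_{vw}=e^{f_w-\gamma_{vw}}\frac{Z_w}{Z_v}. \tag{3.2}
$$
Define
$$
D(f)=\sum_{x\in O_0}u^0_x\log Z_x+q(f),\qquad q(f)=\sum_{v\in O}\Big(\frac{f_v^2}{2\omega_v}-b_vf_v\Big).
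$$
Each $Z_x$ is a sum, over paths, of exponentials of affine functions of $f$. Hence $D$ is strongly convex, and its gradient has entries $u^f_v+f_v/\omega_v-b_v$, where $u^f$ is the state of $P^f$. Let $f^*$ be the minimizer, and let $Z^*,P^*,u^*$ be the corresponding quantities.

For a control $P$ with state $u$, put
$$
\mathcal K(P\|P')=\sum_vu_v\sum_wP_{vw}\log\frac{P_{vw}}{P'_{vw}}\ \ge0 .
$$
Eliminating $\gamma$ by (3.2) and telescoping gives
$$
\sum_vu_vc_v(P_v)=\mathcal K(P\|P^*)+\sum_{v\in O}f^*_vu_v-\sum_xu^0_x\log Z^*_x .
$$
Since $f^*_v=\omega_v(b_v-u^*_v)$, completing the square yields
$$
J(P)=J(P^*)+\mathcal K(P\|P^*)+\frac12\sum_{v\in O}\omega_v(u_v-u_v^*)^2. \tag{3.3}
$$
In particular, $P^*$ is optimal. Sections 5 and 6 prove the following result.

**Theorem 3.1.** *In the entropic problem, let $|\gamma_{vw}|$, $|b_v|$, $\omega_v$ and $1/\omega_v$ be at most $N^a$. With high probability one can compute $f$ such that*
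$$
J(P^f)\le J(P^*)+N^{-a},\qquad |\log(P^f_{vw}/P^*_{vw})|\le N^{-a}\ \text{ on every arc}.
$$
*The computation requires $O(k\log^4N)$ flow problems as in Theorem 2.1 and $\tilde O(kN)$ other operations.*

### 3.2. General regularization

The reduction to Theorem 3.1 is a Bregman gradient iteration [6, 21]. The use of $\mathcal K$ as a Bregman divergence for controlled chains appears in [22].

*Proof of Theorem 2.1.* After dividing $J$ by $\alpha$ and enlarging $a$, we may take $\alpha=1$. Let $\eta$ be a sufficiently small inverse power of $N$. Raising all weights below $\eta$ to $\eta$ changes $J$ by a negligible amount, so assume $\omega_v\ge\eta$. Let $P^\circ$ be a minimizer, which exists by compactness.

By (2.3), the function $r_v(P_v)=\kappa\sum_wP_{vw}\log P_{vw}-c_v(P_v)$ is convex, and its Hessian is at most $\kappa-1$ times that of the entropy. Given a positive control $P^j$, define $J^j$ by replacing each $r_v$ in $J$ with its tangent plane at $P^j_v$. Then
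$$
J(P)\le J^j(P)\le J(P)+(\kappa-1)\mathcal K(P\|P^j). \tag{3.4}
$$
Affine functions on a simplex are linear, so $J^j/\kappa$ is an entropic problem. Let $\bar P$ be its solution from section 3.1. By (3.3) and (3.4),
$$
J(\bar P)+\kappa\mathcal K(P^\circ\|\bar P)\le J^j(P^\circ)\le J(P^\circ)+(\kappa-1)\mathcal K(P^\circ\|P^j).
$$
Therefore $\mathcal K(P^\circ\|\bar P)\le(1-1/\kappa)\mathcal K(P^\circ\|P^j)$.

Start from the uniform control $P^0$. At step $j$, use Theorem 3.1 to compute an approximation $P'$ of $\bar P$ with tolerance $\eta$, and set $P^{j+1}=(1-\eta)P'+\eta P^0$. All entries of $P^j$ are at least $\eta/N$. By (2.3), the data of every subproblem are then of size $N^{O(1)}$, uniformly in $j$. Moreover,
$$
\mathcal K(P^\circ\|P^{j+1})\le(1-1/\kappa)\mathcal K(P^\circ\|P^j)+3N\eta,\qquad \mathcal K(P^\circ\|P^0)\le N\log N .
$$
After $O(\kappa\log N)$ steps, $\mathcal K(P^\circ\|P^j)\le4\kappa N\eta$. The control $P'$ computed at that step satisfies
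$$
J(P')\le J^j(P')\le J^j(P^\circ)+\kappa\eta\le J(P^\circ)+5\kappa^2N\eta .
$$
The total cost follows from the flow algorithm quoted in section 5.4. □

## 4. Two applications

### 4.1. A problem with hyperbolic constraint

The model problem of [8] is
$$
\min_{u,m}\ \frac12\|u(T,\cdot)-u_T\|^2+\frac{\alpha T}2\int_\Omega\int_0^Tu|m|^2\,dt\,dx\qquad\text{s.t. } u_t+\nabla\cdot(um)=0,\quad u(0,\cdot)=u_0 .
$$
Take a periodic grid with $n_x^d$ cells of width $h_x$, and $n_t$ time steps of length $h_t$. Split each step into $d$ substeps. The substep in direction $e$ is the explicit Lax–Friedrichs update
$$
u^+_j=\tfrac12(1+\mu_{j-e})u_{j-e}+\tfrac12(1-\mu_{j+e})u_{j+e},\qquad \mu=\frac{h_t}{h_x}\,m\cdot e\in[-1,1]. \tag{4.1}
$$
This has the form (2.1), with $N=\Theta(d\,n_tn_x^d)$.

For $\frac12\le\theta\le1$, define $g_\theta$ by
$$
g_\theta(0)=g_\theta'(0)=0,\qquad g_\theta''(\mu)=\max\Big\{1,\frac{1-\theta^2}{1-\mu^2}\Big\}.
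$$
Then $g_\theta(\mu)=\mu^2/2$ for $|\mu|\le\theta$. With $\xi=\alpha Th_th_x^d$, let
$$
J_\theta(\mu)=\frac{h_x^d}2\|u^{\rm final}-b\|^2+\xi\,\frac{h_x^2}{h_t^2}\sum_vu_v\,g_\theta(\mu_v).
$$
The objective $J_1$ has the unmodified kinetic energy.

**Corollary 4.1.** *Let $\frac12\le\theta<1$ and $u_0\ge0$. Suppose that $\xi$, $h_t$, $h_x$, $1-\theta$ and the total mass lie in $[N^{-a},N^a]$, and that $|b_j|\le N^a$. In $(1-\theta)^{-1}N^{1+o(1)}$ operations one can find, with high probability, a field $\mu$ with $J_\theta(\mu)\le\min J_\theta+N^{-a}$. This field also satisfies*
$$
J_1(\mu)\le\big(1+4(1-\theta)^2\big)\min J_1+N^{-a}.
$$
*If some minimizer of $J_1$ has all Courant numbers $|\mu_v|\le\theta$, then $J_1(\mu)\le\min J_1+N^{-a}$.*

*Proof.* The entropy of $(\frac{1+\mu}2,\frac{1-\mu}2)$ has second derivative $1/(1-\mu^2)$. Hence $c_v=g_\theta/(1-\theta^2)$ satisfies (2.3) with $\kappa=1/(1-\theta^2)$, and Theorem 2.1 applies after the mass is normalized. Next,
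$$
0\le g_\theta(\mu)-\frac{\mu^2}2\le\int_\theta^1\frac{s^2-\theta^2}{1+s}\,ds\le\frac{(1-\theta)^2}2,
$$
and the difference vanishes for $|\mu|\le\theta$. Thus $J_1\le J_\theta\le(1+4(1-\theta)^2)J_1$, with $J_1=J_\theta$ on fields bounded by $\theta$. Both remaining claims follow. □

### 4.2. Schrödinger bridges and matrix scaling

Write $\mathcal R(P)=\sum_vu_vc_v(P_v)$ with $c_v$ as in (3.1). If the $e^{-\gamma_{vw}}$ are the transition probabilities of a reference chain, unrolled in time, then $\mathcal R(P)$ is the relative entropy of the two path laws. Minimizing it subject to $u=b$ on $O$ is the Schrödinger bridge problem.

For general $\gamma$, let $W_{xy}$ be the sum of $\prod e^{-\gamma_{vw}}$ over all paths from the source $x$ to the sink $y$. These are the matrices computed by subtraction-free linear circuits of size $N$. Examples are products of sparse nonnegative matrices and inverses of sparse triangular M-matrices.

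**Corollary 4.2.** *Let $|\gamma_{vw}|\le N^a$, and suppose that some control has state $b$ on $O$. Let $\mathcal R^\circ$ be the least value of $\mathcal R$ among such controls. In $kN^{1+o(1)}$ operations one can find, with high probability, a vector $f$ such that*
$$
\sum_{v\in O}|u^f_v-b_v|\le N^{-a},\qquad\mathcal R(P^f)\le\mathcal R^\circ+N^{-a}.
$$
*For $k=1$, the scaled matrix with entries $(u_x^0/Z_x)W_{xy}e^{f_y}$ has row sums $u^0$ and column sums within $N^{-a}$ of $b$.*

*Proof.* Apply Theorem 3.1 with all $\omega_v$ equal to a large power $\omega$ of $N$. Then $J(P^f)\le\mathcal R^\circ+N^{-a}$. Since $|\mathcal R|\le N^{a+2}$ for every control, the squared misfit is $O(N^{a+2}/\omega)$. By (3.2), the scaled matrix is the joint law of the two endpoints under $P^f$. □

## 5. The preconditioner

We now work under the hypotheses of Theorem 3.1. Fix an iterate $f$ with $D(f)\le D(0)$. Write $P=P^f$, $u=u^f$ and $\delta=D(f)-D(f^*)$. Strong convexity and the formula for $\nabla D(0)$ give
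$$
\|f-f^*\|_2^2\le2N^a\delta,\qquad\delta\le N^{O(1)}. \tag{5.1}
$$
Consequently $f$, $\log Z_v$ and $\log P_{vw}$ are of size $N^{O(1)}$.

Let *segment* $i$ consist of the paths from $O_{i-1}$ to $O_i$. The segments partition the arcs. Let $p(v,w)$ be the probability that the chain started at $v$ visits $w$, and put
$$
I(v,w)=\log\frac1{p(v,w)},\qquad\pi_i(x,y)=u_x\,p(x,y)\quad(x\in O_{i-1},\ y\in O_i).
$$

We parametrize corrections by $z=(z^1,\dots,z^k)$, where $z^i$ is a real function on the nodes of segment $i$. With $z^{k+1}=0$, set
$$
\Delta(z)_v=\frac{z^i_v-z^{i+1}_v}k\quad(v\in O_i,\ 1\le i\le k),\qquad t^i_{xy}=z^i_y-z^i_x .
$$
Define the convex functions
$$
\begin{aligned}
\mathcal L(z)&=\sum_{x\in O_0}u^0_xz^1_x+k\big[q(f+\Delta(z))-q(f)\big],\\
\mathcal M(z)&=\mathcal L(z)+\sum_{i=1}^k\sum_{x,y}\pi_i(x,y)\big(e^{t^i_{xy}}-1\big).
\end{aligned} \tag{5.2}
$$

**Lemma 5.1.** *For every $z$, we have $k\,[D(f+\Delta(z))-D(f)]\le\mathcal M(z)$.*

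*Proof.* Let $X_i$ be the node at which the chain meets $O_i$. Adding $\Delta$ to $f$ multiplies $Z_x$ by $\mathbb E_x\exp\sum_{i\ge1}\Delta_{X_i}$, and
$$
\sum_{i=1}^k\Delta_{X_i}=\frac1k\Big(z^1_{X_0}+\sum_{i=1}^kt^i_{X_{i-1}X_i}\Big).
$$
Now use $\log s\le s-1$ and $\exp(\frac1k\sum t_i)\le\frac1k\sum e^{t_i}$. □

The matrices $\pi_i$ are too large to form. Their tiny entries cannot simply be dropped, because they limit the size of an admissible correction. We represent the tiny entries by constraints (section 5.1) and the others by a sparse matrix (section 5.2).

### 5.1. Coalescing characteristics

Shortest paths for the lengths $\log(1/P_{vw})$ do not approximate $I$. For instance, in (4.1) with $\mu=0$ every full path has length $dn_t\log2$, even if its endpoint is a likely one. A random choice of lengths removes this defect.

For each node $v$ that is not a sink, independently draw a successor $\sigma(v)$ with law $P_v$. Set
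$$
\ell_{vw}=\begin{cases}0,&w=\sigma(v),\\ \lceil\log(N/P_{vw})\rceil,&\text{otherwise},\end{cases} \tag{5.3}
$$
and let $\operatorname{dist}$ be the directed distance for these lengths.

**Lemma 5.2.** *There is a constant $C_0$ such that, with high probability, all pairs with $p(x,y)>0$ satisfy*
$$
I(x,y)-C_0\log N\ \le\ \operatorname{dist}(x,y)\ \le\ C_0\log N\,\big(I(x,y)+\log N\big).
$$

*Proof.* By a union bound it suffices to treat one pair $x,y$.

The arcs of a path have independent lengths, and $\mathbb Ee^{-\ell_{vw}}\le(1+1/N)P_{vw}$. Summing over paths gives
$$
\mathbb E\,e^{-\operatorname{dist}(x,y)}\le(1+1/N)^Np(x,y)\le e\,p(x,y).
$$
The lower bound follows from Markov's inequality.

For the upper bound we approach $y$ by repeatedly doubling $p(\cdot,y)$, as in multilevel splitting [11]. Let $v$ be a node with $s=p(v,y)>0$. If $s>\frac12$, the *target* of $v$ is $\{y\}$. If $s\le\frac12$, call an arc $(v',w)$ *crossing* when $p(v',y)<2s\le p(w,y)$. Call it *good* when, in addition,
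$$
P_{v'w}\,p(w,y)\ge\frac s{2N}.
$$
The target of $v$ is then the set of tails of good arcs.

The chain from $v$ visits its target with probability $\beta\ge\frac14$. This is clear if $s>\frac12$. Otherwise, every path from $v$ to $y$ contains a crossing arc. The probability of reaching $y$ through a crossing arc that is not good is at most $N\cdot s/(2N)$. The probability of visiting the target and then reaching $y$ is at most $2s\beta$. Hence $s\le s/2+2s\beta$, which proves the claim.

We now reveal the values $\sigma(\cdot)$ in a sequence of trials. We maintain the set $S$ of nodes whose value has been revealed, a current node $v$, and a number $\rho$ such that $\operatorname{dist}(x,\cdot)\le\rho$ on $S\cup\{v\}$. Initially $S=\emptyset$, $v=x$ and $\rho=0$.

A trial is a walk from $v$. At a node of $S$ it takes a step with fresh randomness and law $P$. At any other node it reveals $\sigma$ and follows it. A walk never visits a node twice, so conditionally on earlier trials it has the law of the chain. The trial succeeds when it reaches the target. It fails if, before that, it reaches a sink or selects an arc of probability less than $1/(8N)$; such an arc is not traversed. The conditional probability of success is at least $\frac14-\frac18=\frac18$.

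Consider a node visited in the trial that is outside $S\cup\{v\}$, and go back to the last preceding node in $S\cup\{v\}$. The first arc from there has length at most $\log(8N^2)+1$. All subsequent arcs follow $\sigma$ and have length zero. Thus all visited nodes are within distance $\rho+O(\log N)$ of $x$. We update $S$ and $\rho$ accordingly.

After a success with $s\le\frac12$, move the current node to the head $w$ of a good arc leaving the node reached. This arc has length at most
$$
\log(2N^2)+1+\log\frac{p(w,y)}s .
$$
Over all successes, the last terms telescope to at most $I(x,y)$. At most $I(x,y)/\log2+1$ successes are needed to reach $y$. By a Chernoff bound, with high probability they occur within $O(I(x,y)+\log N)$ trials. This proves the upper bound. □

### 5.2. A sparse coupling

We adapt the singular value approximation of [1], including its rounding along cycles. The elimination step is of the type used in [23]. We give the proof because we also need to control the support of the result.

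For a nonnegative matrix $\pi$, put
$$
\mathcal E_\pi(\phi,\psi)=\sum_{x,y}\pi_{xy}(\phi_x-\psi_y)^2,\qquad \mathcal V_\pi(\phi)=\min_\psi\mathcal E_\pi(\phi,\psi),\qquad\mathcal V'_\pi(\psi)=\min_\phi\mathcal E_\pi(\phi,\psi).
$$
Write $\tilde\pi\approx_\varepsilon\pi$ if $\tilde\pi$ is nonnegative and
$$
|\phi^\top(\tilde\pi-\pi)\psi|\le\varepsilon\big(\mathcal V_\pi(\phi)+\mathcal V'_\pi(\psi)\big)\quad\text{for all real }\phi,\psi .
$$
Taking $\phi$ or $\psi$ to be a large constant shows that the two matrices have the same row and column sums. Hence $\mathcal E_{\tilde\pi}-\mathcal E_\pi=-2\phi^\top(\tilde\pi-\pi)\psi$, and
$$
(1-4\varepsilon)\mathcal E_\pi\le\mathcal E_{\tilde\pi}\le(1+4\varepsilon)\mathcal E_\pi. \tag{5.4}
$$
It follows that successive approximations with $\sum\varepsilon_j\le\frac18$ compose to an approximation with parameter $2\sum\varepsilon_j$. Since $\mathcal V$ and $\mathcal V'$ are superadditive in $\pi$, the relation $\approx_\varepsilon$ is also preserved under sums.

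Fix a segment and number its nodes in topological order. In this subsection, sources and sinks are those of the segment. A *flow* is a nonnegative matrix $\Phi$ supported on pairs $v<w$, with rows indexed by non-sinks and columns by non-sources. We require that it conserve mass at interior nodes and that unit mass leave the sources. Let $\nu_v$ be the mass through $v$, and discard nodes with $\nu_v=0$. The chain with transitions $\Phi_{vw}/\nu_v$ and initial masses $\nu_x$ has a joint law of endpoints, denoted by $\pi(\Phi)$.

**Lemma 5.3.** *If $\tilde\Phi\approx_\varepsilon\Phi$ are flows and $\varepsilon\le\frac1{20}$, then $\pi(\tilde\Phi)\approx_{2\varepsilon}\pi(\Phi)$.*

*Proof.* Write $\tilde\pi$ and $\pi$ for the two laws. Given $\phi$ on the sources and $\psi$ on the sinks, extend them to all nodes by
$$
\nu_w\phi_w=\sum_v\tilde\Phi_{vw}\phi_v,\qquad\nu_v\psi_v=\sum_w\Phi_{vw}\psi_w .
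$$
The interior terms cancel in the identity
$$
\phi^\top(\tilde\Phi-\Phi)\psi=\sum_{\rm sinks}\nu\phi\psi-\sum_{\rm sources}\nu\phi\psi=\phi^\top(\tilde\pi-\pi)\psi .
$$
In the same way,
$$
\mathcal V_{\tilde\Phi}(\phi)=\sum_{\rm sources}\nu\phi^2-\sum_{\rm sinks}\nu\phi^2=\mathcal V_{\tilde\pi}(\phi),\qquad\mathcal V'_\Phi(\psi)=\mathcal V'_\pi(\psi).
$$
By (5.4) for the flows,
$$
|\phi^\top(\tilde\pi-\pi)\psi|\le\tfrac54\varepsilon\big(\mathcal V_{\tilde\pi}(\phi)+\mathcal V'_\pi(\psi)\big).
$$
This gives $\mathcal E_{\tilde\pi}-\mathcal E_\pi\le\frac18(\mathcal E_{\tilde\pi}+\mathcal E_\pi)$, and so $\mathcal V_{\tilde\pi}\le\frac97\mathcal V_\pi$. Substituting this bound proves the lemma. □

Fix a Schwartz function $\chi$ with $0\le\chi(t)\le e^t$ and $\chi(t)=e^t$ for $t\le1$. Put
$$
\mathcal H_\pi(z)=\sum_{x,y}\pi_{xy}\min\{1,(z_y-z_x)^2\}.
$$

**Lemma 5.4.** *Let $\pi=\pi_i$, and let $N_i$ be the size of segment $i$. Let $\varepsilon,\eta\in(0,1)$ satisfy $1/\varepsilon\le\log^{O(1)}N$ and $1/\eta\le N^{O(1)}$. In $\tilde O(N_i)$ operations one can construct a nonnegative matrix $\tilde\pi$ with $\tilde O(N_i)$ nonzeros such that, with high probability:*

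1. *Every pair in its support satisfies $I(x,y)\le C_1\log N$, where $C_1$ does not depend on $\varepsilon$.*
2. *For all real $z$,*
$$
\Big|\sum_{x,y}(\tilde\pi-\pi)_{xy}\,\chi(z_y-z_x)\Big|\le\varepsilon\min\{\mathcal H_\pi(z),\mathcal H_{\tilde\pi}(z)\}+\eta .
$$

*Proof.* We use two known results.

- The matrix Bernstein inequality [27, Theorem 1.6] has the following consequence. Let $Y_j$ be independent centered matrices with at most $N$ rows and columns. Suppose that $\|Y_j\|$, $\|\sum\mathbb EY_jY_j^\top\|$ and $\|\sum\mathbb EY_j^\top Y_j\|$ are at most $4/K$, where $K\ge\log N$. Then $\|\sum Y_j\|=O(\sqrt{\log N/K})$ with high probability.
- By [24], the vertices of a graph with $M\le N^{O(1)}$ edges can be partitioned in $\tilde O(M)$ time, with high probability, as follows. At most $M/4$ edges join different parts, and each part induces a graph of conductance at least $\varphi=\Omega(\log^{-3}N)$.

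Below, $K$ is an integer equal to a sufficiently large power of $\lceil\log N\rceil$.

*Initial rounding.* Let $U=N^{C_1}$, with $C_1$ an integer. Distribute $U$ units among the sources, with error at most one unit at each. In topological order, split the units at each node in the proportions $P_v$, with error at most one unit per arc. Division by $U$ gives a flow with endpoint law $\bar\pi$. Coupling the two chains shows that $\|\bar\pi-\pi\|_1\le N/U$, where $\|\cdot\|_1$ is the sum of the absolute values of the entries.

We next perform $O(\log N)$ rounds, each with three steps.

*Step (a).* Replace $\Phi$ implicitly by
$$
\frac12\Big(\Phi_{\rm out}+\Phi_{\rm in}+\sum_{y\ \rm interior}\frac{\Phi_{\cdot y}\Phi_{y\cdot}}{\nu_y}\Big).
$$
Here $\Phi_{\rm out}$ retains the rows of the sources, and $\Phi_{\rm in}$ retains the columns of the sinks. The result is a flow in which every interior mass has been halved. From an interior node the new chain takes two old steps, stopping at a sink. From a source it takes one or two, with equal probability. Hence the endpoint law is unchanged.

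*Step (b).* Consider a term $rs^\top/\nu_y$ in the sum. Arrange the units of $r$ around a circle, keeping those of each node together, and do the same for $s$. Match the two circles after a uniform random rotation. This gives a matrix $\Pi$ with marginals $r$ and $s$, mean $rs^\top/\nu_y$, and at most $\operatorname{nnz}(r)+\operatorname{nnz}(s)$ nonzeros. Replace the term by the average of $K$ independent copies of $\Pi$.

By Cauchy–Schwarz, $\|\operatorname{diag}(r)^{-1/2}\,\Pi\,\operatorname{diag}(s)^{-1/2}\|\le1$. The error annihilates constants on both sides. For the original term, $\mathcal V(\phi)=\min_c\sum r_x(\phi_x-c)^2$, and likewise for $\mathcal V'$. Bernstein's inequality therefore gives an approximation with parameter $O(\sqrt{\log N/K})$.

Steps (a) and (b) divide the unit by $2K$. Measured in the current unit, all weights remain integers with $O(\log^2N)$ bits.

*Step (c).* Assign each pair $v<w$ to the smallest dyadic interval of indices containing both. The pairs assigned to an interval of length $n$ form a bipartite graph between its two halves. We sparsify each such graph separately, one binary digit at a time.

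At stage $j=0,1,\dots$, all weights not yet set aside are multiples of $2^j$. Let $G$ be the unweighted graph of the pairs whose weight is an odd multiple. While $G$ has more than $8Kn$ edges, do the following.

- Partition $G$ as in [24].
- In each part, ignore the vertices of induced degree less than $K$. Decompose the remaining edges into edge-disjoint simple cycles and a forest, which takes linear time.
- Along each cycle, alternately add and subtract $2^j$, with an independent random choice of sign.

At most $|G|/4+Kn+n\le|G|/2$ edges remain in $G$, so there are $O(\log N)$ repetitions. At the end of the stage, set aside weight $2^j$ on each remaining edge of $G$. The interval lengths sum to $O(N_i\log N)$, so the resulting flow has $\tilde O(N_i)$ nonzeros.

To estimate one repetition, fix a part and scale rows and columns by the inverse square roots of the induced degrees. The alternating $\pm1$ matrix of a cycle has norm at most $2$. After scaling, its norm is at most $2/K$. Each vertex lies on at most half its degree many cycles, so both variance norms are also at most $2/K$. The scaled error thus has norm $O(\sqrt{\log N/K})$. The error annihilates constants on both sides, and Cheeger's inequality gives
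$$
\mathcal V(\phi)\ge\frac{\varphi^2}2\min_c\sum_x\deg(x)(\phi_x-c)^2
$$
for the part, and likewise for $\mathcal V'$. One repetition is therefore an approximation with parameter $O(\varphi^{-2}\sqrt{\log N/K})$.

*Accumulated error and mean.* Let $\hat\pi$ be the endpoint law after the last round. By Lemma 5.3 and the rules for sums and compositions, with high probability $\hat\pi\approx_{\varepsilon'}\bar\pi$. The choice of $K$ makes $\varepsilon'$ as small a constant multiple of $\varepsilon$ as we wish.

Each random change preserves all node masses and has conditional mean zero. It affects only pairs that straddle one fixed position in the topological order, and a path uses at most one such pair. Thus $\pi(\Phi)$ is affine in the affected entries. It follows that $\mathbb E\hat\pi=\bar\pi$.

*Truncation.* Let $\eta_1=\eta/N^3$, and use enough rounds to make the total interior mass less than $\eta_1$. Let $\tilde\pi$ consist of those source-to-sink entries of the final flow that are at least $\eta_1$. Then $\tilde\pi\le\hat\pi$ and $\|\hat\pi-\tilde\pi\|_1\le2\eta/N$.

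The pairs with $p(x,y)<N^{-C_1}$ have $\bar\pi$-mass at most $2N^{1-C_1}$. For large $C_1$, Markov's inequality shows that their $\hat\pi$-mass is below $\eta_1$ with high probability. This proves the first assertion.

For the second, write $\chi(t)=\int\hat\chi(\lambda)e^{\mathrm i\lambda t}\,d\lambda$. The function $e^{\mathrm i\lambda(z_y-z_x)}$ is a combination, with coefficients of modulus one, of four products $\phi_x\psi_y$ with $\phi,\psi\in\{\cos\lambda z,\sin\lambda z\}$. For each of these two functions,
$$
\max\{\mathcal V_{\bar\pi}(\phi),\mathcal V'_{\bar\pi}(\phi)\}\le\mathcal E_{\bar\pi}(\phi,\phi)\le2(4+\lambda^2)\min\{\mathcal H_{\bar\pi}(z),\mathcal H_{\hat\pi}(z)\},
$$
where we used (5.4). Integration in $\lambda$ gives
$$
\Big|\sum_{x,y}(\hat\pi-\bar\pi)_{xy}\,\chi(z_y-z_x)\Big|\le O(\varepsilon')\min\{\mathcal H_{\bar\pi}(z),\mathcal H_{\hat\pi}(z)\}.
$$
Both $\chi$ and $\min\{1,t^2\}$ are bounded. Replacing $\bar\pi,\hat\pi$ by $\pi,\tilde\pi$ therefore costs at most $\eta$. □

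### 5.3. Convergence properties of the preconditioned step

Fix a tolerance $\eta$ that is an inverse power of $N$. Let $C_1\ge2$ be valid in Lemma 5.4 for the tolerance $\eta/(3k)$, and so large that $N^{1-C_1/2}\le\eta/(3k)$.

Obtain $\hat\ell$ from (5.3) by adding $\lceil C_0\log N\rceil$ on every arc that leaves one of the sets $O_i$. Let $\hat I$ be the corresponding distance. By Lemma 5.2, with high probability all connected pairs in $O_{i-1}\times O_i$ satisfy
$$
I\le\hat I\le C_2\log N\,(I+\log N) \tag{5.5}
$$
for a constant $C_2$. Put
$$
\Lambda=\lceil C_2(C_1+1)\log^2N\rceil,\qquad\varepsilon=\frac1{8\Lambda},
$$
and construct $\tilde\pi_1,\dots,\tilde\pi_k$ by Lemma 5.4. By (5.1), we can fix in advance an integer $R=N^{O(1)}$ with $R\ge(k+1)\|f-f^*\|_\infty$.

Let $\widetilde{\mathcal M}$ be the function (5.2) with each $\pi_i$ replaced by $\tilde\pi_i$. Let $\mathcal T$ be the set of all $z$ such that
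$$
\|z\|_\infty\le R,\qquad z^i_w-z^i_v\le\frac{\hat\ell_{vw}}\Lambda\ \text{ on the arcs of segment }i,\qquad t^i_{xy}\le1\ \text{ on }\operatorname{supp}\tilde\pi_i .
$$
This set is convex and contains $0$. The preconditioner is the sparse problem
$$
\min_{z\in\mathcal T}\ \widetilde{\mathcal M}(z). \tag{5.6}
$$

**Theorem 5.5.** *With high probability, every $\hat z\in\mathcal T$ that solves (5.6) to additive accuracy $\eta$ satisfies*
$$
D(f+\Delta(\hat z))-D(f^*)\le\Big(1-\frac1{2k\Lambda}\Big)\delta+3\eta .
$$

*Proof.* Assume (5.5) and the conclusions of Lemma 5.4. Write $\mathcal H(z)=\sum_i\mathcal H_{\pi_i}(z^i)$, and define $\widetilde{\mathcal H}$ in the same way from the $\tilde\pi_i$.

We first compare $\mathcal M$ and $\widetilde{\mathcal M}$ on $\mathcal T$. The arc constraints imply $t^i_{xy}\le\hat I(x,y)/\Lambda$. By (5.5), this is at most $1$ when $I(x,y)\le C_1\log N$. In particular, the last group of constraints in $\mathcal T$ is redundant. For all other pairs it is at most $I(x,y)/2$, and these pairs contribute at most
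$$
\sum u_x\,p(x,y)^{1/2}\le N^{1-C_1/2}
$$
to $\sum\pi_ie^{t^i}$. We may therefore replace $e^t$ by $\chi(t)$, with error at most $\eta/(3k)$ per segment. Lemma 5.4, applied at $z$ and at $0$, gives
$$
|\mathcal M(z)-\widetilde{\mathcal M}(z)|\le\varepsilon\min\{\mathcal H(z),\widetilde{\mathcal H}(z)\}+\eta\qquad(z\in\mathcal T). \tag{5.7}
$$

We also need an elementary inequality. For $0<\tau\le\frac12$, convexity of $e^{\tau t}$ in $\tau$ gives
$$
\frac{e^{\tau t}-1}\tau\le2(e^{t/2}-1)=(e^t-1)-(e^{t/2}-1)^2\le(e^t-1)-\tfrac18\min\{1,t^2\}. \tag{5.8}
$$

Next we construct a good point of $\mathcal T$. On the two ends of segment $i$, define
$$
\zeta^i_x=\log\frac{Z^*_x}{Z_x}\quad(x\in O_{i-1}),\qquad\zeta^i_y=f^*_y-f_y+\log\frac{Z^*_y}{Z_y}\quad(y\in O_i).
$$
Then $\|\zeta\|_\infty\le R$ and $\Delta(k\zeta)=f^*-f$, so $\mathcal L(k\zeta)=-k\delta$. Let $p^*$ denote the visiting probabilities of $P^*$. By (3.2), for connected pairs,
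$$
\zeta^i_y-\zeta^i_x=\log\frac{p^*(x,y)}{p(x,y)}\le I(x,y)\le\hat I(x,y),\qquad\sum_yp(x,y)\,e^{\zeta^i_y-\zeta^i_x}=1. \tag{5.9}
$$
Set $z^\circ=\zeta/\Lambda$ on the ends. At an interior node $v$ of segment $i$, give it the value
$$
\min\Big\{R,\ \min_{x\in O_{i-1}}\frac{\zeta^i_x+\hat I(x,v)}\Lambda\Big\}.
$$
The triangle inequality and (5.9) show that $z^\circ\in\mathcal T$.

Since $\mathcal L$ is convex and $\mathcal L(0)=0$, we have $\mathcal L(z^\circ)\le-\delta/\Lambda$. Apply (5.8) with $\tau=1/\Lambda$ and $t=\zeta^i_y-\zeta^i_x$. By (5.9), the terms $e^t-1$ have $\pi_i$-average zero. Hence
$$
\mathcal M(z^\circ)\le-\frac\delta\Lambda-\frac{\mathcal H(\zeta)}{8\Lambda}\le-\frac\delta\Lambda-\varepsilon\mathcal H(z^\circ).
$$
By (5.7), $\widetilde{\mathcal M}(z^\circ)\le-\delta/\Lambda+\eta$. Therefore
$$
\widetilde{\mathcal M}(\hat z)\le-\frac\delta\Lambda+2\eta. \tag{5.10}
$$

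It remains to transfer this decrease to $\mathcal M$. The point $\hat z/2$ belongs to $\mathcal T$. By (5.8) with $\tau=\frac12$,
$$
\widetilde{\mathcal M}(\hat z)-\eta\le\widetilde{\mathcal M}(\hat z/2)\le\tfrac12\widetilde{\mathcal M}(\hat z)-\tfrac1{16}\widetilde{\mathcal H}(\hat z).
$$
Since $\varepsilon\le\frac1{16}$, this inequality together with (5.7) and (5.10) yields
$$
\mathcal M(\hat z)\le\widetilde{\mathcal M}(\hat z)+\tfrac1{16}\widetilde{\mathcal H}(\hat z)+\eta\le\tfrac12\widetilde{\mathcal M}(\hat z)+2\eta\le-\frac\delta{2\Lambda}+3\eta .
$$
Lemma 5.1 completes the proof. □

### 5.4. Applying the preconditioner

We rely on two algorithms. A minimum cost flow problem with $M$ arcs and integer demands, capacities and costs of size $M^{O(1)}$ can be solved exactly in time $M^{1+o(1)}$ [10, Theorem 1.1]. Shortest paths with integer lengths of size $M^{O(1)}$ and no negative cycles can be found with high probability in time $M\log^{O(1)}M$ [9]. Applied to the residual graph, the second algorithm gives optimal integer dual variables for the first problem.

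Add a root variable fixed at zero. Every term and every constraint of (5.6) then involves a single difference of two variables. The problem takes the form
$$
\min_z\ F(z)=\sum_{e=(v,w)}F_e(z_w-z_v)\qquad\text{s.t. } l_e\le z_w-z_v\le r_e, \tag{5.11}
$$
with $\tilde O(N)$ terms. The bounds $l_e\le0\le r_e$ lie in $\Lambda^{-1}\mathbb Z$ and have size $N^{O(1)}$. Each $F_e$ is convex and $N^{O(1)}$-Lipschitz on its interval. We solve (5.11) by successive piecewise linear approximation, a classical device [17].

**Lemma 5.6.** *A feasible point of (5.11) that is optimal up to $\eta$ can be found with high probability using $O(\log N)$ flow problems as in Theorem 2.1 and $\tilde O(N)$ other operations.*

*Proof.* Let $U$ be a large power of $N$. Rounding a minimizer down to the lattice $(\Lambda U)^{-1}\mathbb Z$ preserves feasibility and changes $F$ by at most $\eta/2$. Rescale this lattice to $\mathbb Z$, and let $z^*$ be an optimal integer point.

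Given a feasible integer point $z$, put $t_e=z_w-z_v$. Let $\hat F_e\ge F_e$ be the piecewise linear interpolant of $F_e$ at $l_e$, $r_e$, $t_e$, and the points $t_e\pm2^j$ with $j\ge0$ that lie in the interval.

Suppose that $s=z^*_w-z^*_v-t_e\ne0$. There is an interpolation point $t_e+s'$ with $s'/s\in[\frac12,1]$. By convexity of both functions,
$$
\hat F_e(t_e+s/2)-F_e(t_e)\le\frac s{2s'}\big[F_e(t_e+s')-F_e(t_e)\big]\le\frac12\big[F_e(t_e+s)-F_e(t_e)\big].
$$
The inequality between the outer terms also holds if $s=0$. Hence the minimum of $\sum\hat F_e$ is at most $\frac12(F(z)+F(z^*))$.

Minimizing $\sum\hat F_e$ is the linear programming dual of a minimum cost flow problem. Each breakpoint gives an arc whose cost is its position and whose capacity is the jump in slope. Each bound gives an uncapacitated arc, and the linear terms give the demands. Infinite capacities can be replaced by a number exceeding the sum of all finite capacities and absolute demands.

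Round the slopes down to multiples of a small inverse power of $N$, and rescale them to integers. This preserves convexity and causes an error of at most $\eta/8$. The flow problem then gives an integer point at which the gap $F(z)-F(z^*)$ is halved, up to this error. Starting from $z=0$, after $O(\log N)$ repetitions the gap is at most $\eta/2$. □

## 6. Total cost

The method for the entropic problem is summarized in Algorithm 1.

> **Algorithm 1.** Preconditioned iteration for minimizing $D$.
>
> Set $f=0$. Repeat $O(k\log^3N)$ times:
>
> 1. Compute $P^f$ by the backward sweep (3.2), and $u^f$ by the forward sweep (2.1).
> 2. Draw the lengths (5.3) and construct $\tilde\pi_1,\dots,\tilde\pi_k$.
> 3. Solve (5.6) to accuracy $\eta$, obtaining $\hat z$.
> 4. Replace $f$ by $f+\Delta(\hat z)$ if this decreases $D$.

*Proof of Theorem 3.1.* Step 4 maintains $D(f)\le D(0)$, so section 5 applies at every iteration with the same constants. By a union bound, Theorem 5.5 holds at all iterations with high probability. Since $\Lambda=O(\log^2N)$ and the initial gap is $N^{O(1)}$, after $O(k\log^3N)$ iterations we have $\delta\le7k\Lambda\eta$.

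From (3.2), $|\log(Z_v/Z^*_v)|\le k\|f-f^*\|_\infty$. Together with (5.1), this gives
$$
|\log(P^f_{vw}/P^*_{vw})|\le\vartheta:=(2k+1)\,(14N^ak\Lambda\eta)^{1/2}.
$$
Consequently $\mathcal K(P^f\|P^*)\le N\vartheta$ and $|u^f_v-u^*_v|\le e^{N\vartheta}-1$. By (3.3), both accuracy claims hold when $\eta$ is a sufficiently small inverse power of $N$.

The sizes of the segments sum to at most $2N$. By Lemmas 5.4 and 5.6, each iteration uses $O(\log N)$ flow problems and $\tilde O(N)$ other operations. □

This also completes the proofs of Theorem 2.1 and Corollaries 4.1 and 4.2.

## 7. Conclusions

For monotone explicit transport schemes with freely controlled weights, regularization satisfying (2.3), and polynomially bounded parameters, optimization to inverse polynomial accuracy costs at most $\kappa kN^{o(1)}$ forward solves. When $\kappa$ and $k$ are fixed, as in Corollary 4.1 with fixed $\theta$, the cost is almost linear. No smoothness of the data and no lower bound on the density are needed. The only overhead beyond powers of $\log N$ comes from the minimum cost flow algorithm.

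Several questions remain. Our bound is linear in the number of observation times, so it is not almost linear when data are given at every step of a long simulation. The proof does not cover additional bounds on the controls or nonmonotone schemes, and we have not analyzed rounding errors in the sweeps. Finally, the flow algorithms of [10, 12] are not yet practical. The contraction estimate of Theorem 5.5 holds for any solver of (5.6), and it would be useful to test the preconditioner with standard network codes.
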